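\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\def\R{\mathbb R}
\def\PE{\mathbb E}
\def\PP{\mathbb P}
\def\B{\mathbb B}
\def\Fn{\mathcal F_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hf}{\mathbf H_f}
\newcommand{\Hs}{\mathbf H_{\mathrm{Steps}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Asymptotic trapping of stochastic and adaptive algorithms\\ in a landscape without spurious minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadat and Gavra asked how fast the mini-batches of a stochastic gradient method may grow if it is to converge towards a local minimizer. We show that, once degenerate critical points are allowed, essentially no schedule offers this guarantee. In dimension $d\ge3$, for any positive definite noise covariance that is not a multiple of the identity, we build a coercive $C^2$ function with Lipschitz gradient and only two critical points: its global minimizer, and a point that is not a local minimizer. SGD converges to the latter with positive probability whenever the ratio of step-size to batch size is non-increasing and $\mathcal O(1/(\log n\,(\log\log n)^{18}))$. This is optimal up to the iterated logarithm: with Gaussian noise, SGD does not converge at all unless the ratio is $o(1/\log n)$. For polynomial schedules and $d\ge2$, we also obtain $C^\infty$ traps for Adagrad and for the Rmsprop-type algorithm of Gadat and Gavra.
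\end{abstract}

\section{Introduction}
\subsection{Stochastic optimization and traps}
Stochastic gradient methods are used on non-convex functions $f:\R^d\to\R$ in the hope that their noise removes them from every critical point that is not a local minimizer. When the Hessian has a negative eigenvalue, this is a classical theorem \cite{Pem90,BD}, with many later extensions \cite{MHKC,BBHS,RT,QMMZ}. Gadat and Gavra \cite{GG} proved a result of this kind for an adaptive algorithm whose mini-batches grow at a restricted polynomial rate. They left open, even for the Stochastic Gradient Descent (SGD), the largest growth that guarantees convergence towards a local minimizer. We take this question literally: we keep their assumptions on $f$, and we do not require the non-minimizing critical points to be linearly unstable.

Less is known about such degenerate points. In dimension one, a drift $|x|^k$ can trap SGD with steps $n^{-\beta}$ when $\beta>\frac12+\frac1{2k}$, and cannot when $\frac12<\beta<\frac12+\frac1{2k}$ \cite{Kar}; see also \cite{Pem91}. These traps rely on a noise of finite total variance, and slower steps remove them. The recent counterexamples \cite{Li,LH} concern non-smooth functions and bounded noise. The slowing of SGD by degenerate saddles in benign landscapes is discussed in \cite{FWBH}.

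Simulated annealing also suggests that slower steps should be a cure. With step-size $\gamma_n$ and batch size $b_n$, the ratio $\gamma_n/b_n$ acts as a temperature. A temperature of order $1/\log n$ is needed to cross energy barriers \cite{Haj}. Without such barriers, the reversible Langevin diffusion on a compact manifold relaxes in a time polynomial in the inverse temperature \cite{HKS}. One would thus expect local minimization to tolerate much faster cooling than global minimization.

We prove that this is false as soon as the noise is anisotropic, even if it is additive and Gaussian. A single function with connected sublevel sets traps SGD at all cooling rates up to that of simulated annealing, apart from a power of $\log\log n$. To our knowledge, no smooth trap was known that resists every polynomial schedule.

The construction combines two classical ideas. The first is the Brownian ratchet \cite{But,Rei}. In a narrow valley, the noise creates a drift towards the wider parts \cite{Zwa,Kat,LWA}. Anisotropic noise breaks reversibility, as stressed for SGD in \cite{CS}, and the strength of this drift then depends on the direction of the valley. Hence a flat valley that narrows in one direction, turns, and widens in another is easier to cross backwards than forwards. We call it a \emph{gate}. The second idea is Whitney's example of a function that is not constant on an arc of critical points \cite{Whi}. At temperature $T$, a Whitney-type arc has room for almost $1/T$ gates, with walls high enough that jumping over them does not help. Crossing all the gates is then almost as unlikely as climbing a barrier of fixed height.

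\section{Algorithms and main results}
\subsection{Definition of the methods}
At each iteration we observe
$$g_{n+1}=\nabla f(\theta_n)+\sigma_{n+1}\zeta_{n+1},$$
where $b_n=\sigma_n^{-2}$ stands for the batch size. SGD is the recursion
\begin{equation}\label{sgd}
\theta_{n+1}=\theta_n-\gamma_{n+1}g_{n+1},
\end{equation}
and its \emph{temperature} is $T_n=\gamma_n\sigma_n^2/2$. With coordinatewise operations, $\varepsilon>0$ and $w_0,v_0\ge0$, the adaptive algorithm of \cite{GG} is
\begin{equation}\label{gg}
\theta_{n+1}=\theta_n-\gamma_{n+1}\frac{g_{n+1}}{\sqrt{w_n+\varepsilon}},\qquad w_{n+1}=w_n+\gamma_{n+1}(p_ng_{n+1}^{\odot2}-q_nw_n),
\end{equation}
and Adagrad with constant gain $\alpha_0>0$, in the form recalled in \cite{GG}, is
\begin{equation}\label{ada}
\theta_{n+1}=\theta_n-\alpha_0\frac{g_{n+1}}{\sqrt{v_n+\varepsilon}},\qquad v_{n+1}=v_n+g_{n+1}^{\odot2}.
\end{equation}

\subsection{Assumptions and notations}
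All processes are adapted to a filtration $(\Fn)$. The closed unit ball is $\B$. Positive constants $c,C$ may change from line to line. We call $\Sigma$ \emph{anisotropic} if it is positive definite and not a multiple of the identity.

\paragraph{Assumption $\mathbf H_\Sigma^\delta$ on the noise.} There is $c_\zeta<\infty$ such that for all $n$ and $u\in\R^d$,
$$\PE[\zeta_{n+1}|\Fn]=0,\qquad \big\|\PE[\zeta_{n+1}\zeta_{n+1}^\top|\Fn]-\Sigma\big\|\le\delta,\qquad \PE[e^{\langle u,\zeta_{n+1}\rangle}|\Fn]\le e^{c_\zeta\|u\|^2}.$$
These conditions pass to normalized sums of independent samples, hence to mini-batches. The noise has \emph{full support} if its conditional law charges every non-empty open set.

\paragraph{Assumption $\Hf$.} The function $f$ is $C^2$, positive and coercive, and $\nabla f$ is Lipschitz. It has exactly two critical points: its global minimizer, and the origin, which is not a local minimizer.

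Such a function satisfies $\|\nabla f\|^2\le Cf$, and thus all the assumptions placed on $f$ in \cite{GG}. The sets $\{f<t\}$ are connected, since each component contains a local minimizer.

\paragraph{Assumption $\Hs$.} The sequences $(\gamma_n)$ and $(\sigma_n)$ are deterministic and positive, $\gamma_n\le1$, $\sum\gamma_n=\infty$, $(\sigma_n)$ is bounded and $(T_n)$ is non-increasing.

\subsection{Main results}
\paragraph{Convergence towards a point that is not a minimizer}
\begin{theorem}\label{thm1}
Let $d\ge2$ and $r\ge2$ be integers and let $\Sigma$ be anisotropic. Set
$$\Theta_n=\begin{cases}\log n\,(\log\log n)^{2r+14}&\text{if }r<d,\\ (\log n)^a,\ \text{for any fixed }a>r/d,&\text{if }r\ge d.\end{cases}$$
There exist $f\in C^r(\R^d)$ satisfying $\Hf$, a non-empty open set $\mathcal U$ and $\delta>0$ with the following property. If $\mathbf H^\delta_\Sigma$ and $\Hs$ hold and $T_n=\mathcal O(1/\Theta_n)$, then for every large $n_0$ the recursion \eqref{sgd} satisfies
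$$\PP(\theta_n\to0\,|\,\mathcal F_{n_0})\ge1-1/n_0\qquad\text{on }\{\theta_{n_0}\in\mathcal U\}.$$
If the noise has full support, then $\PP(\theta_n\to0)>0$ from every initial point.
\end{theorem}

The same $f$ serves for all these schedules and noise laws, including state-dependent ones. When $r\le d$, the theorem covers batches $b_n=(\log n)^{1.01}$ with any non-increasing steps allowed by $\Hs$. It also covers $b_n=1$ with steps as slow as $(\log n)^{-1.01}$. The condition $r<d$ is the one under which Whitney's example exists.

\paragraph{Optimality of the logarithmic scale}
The converse is elementary.
\begin{theorem}\label{thm2}
Let $f\in C^1(\R^d)$ and let the $\zeta_n$ be independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. If $\Hs$ holds and $\limsup T_n\log n>0$, then almost surely \eqref{sgd} does not converge.
\end{theorem}

For $d\ge3$ and anisotropic Gaussian noise, a schedule satisfying $\Hs$ can therefore guarantee convergence towards a local minimizer only if $T_n\log n$ tends to $0$ while $T_n\log n\,(\log\log n)^{18}$ is unbounded. We do not settle this remaining window. Nor do we treat isotropic noise or analytic functions, or claim that the exponent $r/d$ is optimal when $r>d$.

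\paragraph{Adaptive algorithms}
\begin{theorem}\label{thm3}
Let $d\ge2$ and let $\Sigma$ be anisotropic. There exist $f_1,f_2\in C^\infty(\R^d)$ satisfying $\Hf$ such that the following holds for every initialization, every noise with full support satisfying $\mathbf H^0_\Sigma$, and $\sigma_n=\sigma_1n^{-s}$ with $s\ge0$.
\begin{itemize}
\item[$i)$] Let $\gamma_n=\gamma_1n^{-\beta}$ with $0<\beta\le1$, let $0\le p_n=\mathcal O(n^{-\varpi})$ for some $\varpi>0$, and let $q_n\to q_\infty>0$ with $\gamma_{n+1}q_n<1$. Then \eqref{sgd} and \eqref{gg}, applied to $f_1$, converge to $0$ with positive probability.
\item[$ii)$] If $s<1/2$, then \eqref{ada}, applied to $f_2$, converges to $0$ with positive probability.
\end{itemize}
\end{theorem}

A constant positive definite preconditioner $P$ amounts to SGD with covariance $P^{1/2}\Sigma P^{1/2}$. Theorem \ref{thm1} therefore applies to every such $P$ except the multiples of $\Sigma^{-1}$. In particular, it applies to $P=\Sigma^{-1/2}$.

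\subsection{Organization of the paper}
Section \ref{sec3} is deterministic. It builds a gate, then self-similar mazes of gates, and finally the function $f$, which contains one maze for each range of temperatures. Section \ref{sec4} attaches a supermartingale to each maze, shows that with high probability no maze is crossed at its own temperature, and deduces the theorems.

\section{Construction of the landscape}\label{sec3}
After a rotation, $\Sigma=\diag(\Sigma_1,\dots,\Sigma_d)$ with $\Sigma_1>\Sigma_d$. We write $\theta=(x,y)\in\R^{d-1}\times\R$ and $Q(x,y)=\|x\|^2$. The $y$-direction is called vertical.

\subsection{Preliminary computations}
A \emph{valley} is a function $W=Q\circ\Phi$, where $\Phi$ is a $C^\infty$ diffeomorphism of $\R^d$ equal to the identity outside a compact set. Its \emph{floor} is the curve $\Gamma=\{W=0\}$, oriented upwards at infinity. On compact sets, $\|\nabla W\|^2\asymp W\asymp\operatorname{dist}(\cdot,\Gamma)^2$. A smooth function $J$ is \emph{balanced} if $\langle\nabla J,\nabla W\rangle=\mathcal O(W^{3/2})$ locally near $\Gamma$.

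\begin{lemma}\label{lem:ext}
Every smooth function $\mathsf v$ on $\Gamma$ has a balanced extension $J$, and the derivatives of $J$ of order at most two are uniquely determined on $\Gamma$. In any coordinate on $\Gamma$,
$$\mathcal L\mathsf v:=\tr(\Sigma D^2J)|_\Gamma=\mathsf a\,\mathsf v''+\mathsf b\,\mathsf v'$$
for smooth functions $\mathsf a>0$ and $\mathsf b$.
\end{lemma}
\begin{proof}
Let $\xi$ be the normal displacement from $\Gamma$, and let $M$ be the Hessian of $W$ on the normal space, which is positive definite. Expand $J=\mathsf v+\langle a_1,\xi\rangle+\frac12\langle\xi,a_2\xi\rangle+\mathcal O(\|\xi\|^3)$. The first order term of $\langle\nabla J,\nabla W\rangle$ is $\langle a_1,M\xi\rangle$, which forces $a_1=0$. The second order term is then $\langle a_2\xi,M\xi\rangle+\mathsf v'q(\xi)$, where the quadratic form $q$ does not depend on $J$. It vanishes for exactly one symmetric $a_2$, since $a_2\mapsto a_2M+Ma_2$ is invertible.

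If $J_0$ is a balanced extension of the coordinate, then $\mathsf v\circ J_0$ is balanced. This gives the formula, with $\mathsf a=\langle\nabla J_0,\Sigma\nabla J_0\rangle$ and $\mathsf b=\tr(\Sigma D^2J_0)$.
\end{proof}

The operator $\mathcal L$ generates the usual reduced diffusion \cite{Kat}, but we shall need no limit theorem. A \emph{natural scale} is a function $\mathsf s$ on $\Gamma$ with $\mathsf s'=\exp(-\int\mathsf b/\mathsf a)$. Then $\mathcal L\mathsf v<0$ if and only if $d^2\mathsf v/d\mathsf s^2<0$. Natural scales are preserved by homotheties and by multiplication of $W$ by a constant. Where $W$ is a multiple of a translate of $Q$, the scale $\mathsf s$ is affine in $y$, and we take extensions that depend on $y$ only.

\begin{lemma}[The gate]\label{lem:gate}
There is a valley $Q\circ\mathcal G$ along which $d\mathsf s/dy$ is multiplied, from $y=-\infty$ to $y=+\infty$, by $\exp(\Sigma_1/\Sigma_d-1)>1$.
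\end{lemma}
\begin{proof}
Take smooth compactly supported functions $\phi(y)$ and $\vartheta(y)$, and write $v=\phi'$. We require that $\vartheta$ increases by $1$ on an interval where $v=0$, decreases by $1$ on an interval where $v=1$, and is locally constant elsewhere. Let $\chi_0(x)$ be a cut-off equal to $1$ on a large ball. Let $\mathcal G$ be the time-one map of the vector field $-\phi(y)\chi_0(x)e_1$, followed by that of $\vartheta(y)x_1\chi_0(x)e_1$. Near its floor,
$$Q\circ\mathcal G=e^{2\vartheta(y)}\xi^2+x_2^2+\dots+x_{d-1}^2,\qquad \xi=x_1-\phi(y).$$
For $J_0=y+a_1(y)\xi+\frac12a_2(y)\xi^2$, we compute
$$\tfrac12e^{-2\vartheta}\langle\nabla J_0,\nabla(Q\circ\mathcal G)\rangle=[(1+v^2)a_1-v]\xi+[(1+v^2)a_2-va_1'+(1-va_1)\vartheta']\xi^2+\mathcal O(|\xi|^3).$$
So $J_0$ is balanced for
$$a_1=\frac v{1+v^2},\qquad a_2=\frac{va_1'}{1+v^2}-\frac{\vartheta'}{(1+v^2)^2}.$$
In the coordinate $y$, we obtain
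$$\mathsf a=\frac{\Sigma_1v^2+\Sigma_d}{(1+v^2)^2},\qquad \mathsf b=(\Sigma_1+\Sigma_dv^2)a_2-\Sigma_d(2va_1'+v'a_1).$$
Hence, for some smooth function $F$,
$$\frac{\mathsf b}{\mathsf a}=-\frac{\Sigma_1+\Sigma_dv^2}{\Sigma_1v^2+\Sigma_d}\,\vartheta'+F(v)v'.$$
The last term has integral zero, so $-\int\mathsf b/\mathsf a=\Sigma_1/\Sigma_d-1$.
\end{proof}

\subsection{Self-similar mazes}
We use nested balls, in the manner of \cite{GV}. For small $\lambda>0$, the interior of $\B$ contains disjoint closed balls $G_0,B_1,G_1,\dots,B_m,G_m$ of radius $\lambda$, with $m\ge c_d\lambda^{-d}$ and $m\ge4$. We fix $\lambda$ and set
\begin{equation}\label{mu}
\mu=\min(1/m,\lambda^r).
\end{equation}
Let $\pi_i$ be the positive homothety from $\B$ onto $B_i$. Fix a smooth function $u=u(y)$ equal to $0$ for $y\le-1/2$ and to $1$ for $y\ge1/2$. Put $\psi_0=\frac12\log(y+y_*)$, where $y_*>4$ is chosen below. Thus $e^{\psi_0}$ is increasing in $y$, with negative second derivative.

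\begin{proposition}\label{prop:gen}
There exist a valley $W_1=Q\circ\Phi_1$ with floor $\Gamma$, smooth functions $\psi_1,U$ on $3\B$, affine maps $\Lambda_i$ with $Q\circ\Lambda_i=\mu Q$, and constants $N_1\ge m$ and $c_1,\dots,c_m$ such that:
\begin{itemize}
\item[$i)$] Outside a compact subset of $\operatorname{int}\B$, $\ \Phi_1=\mathrm{id}$, $\ \psi_1=\psi_0+N_1u$ and $U=mu$.
\item[$ii)$] Near $B_i$, $\ \Phi_1=\Lambda_i\circ\pi_i^{-1}$, $\ \psi_1=c_i+\psi_0\circ\pi_i^{-1}$ and $U=i-1+u\circ\pi_i^{-1}$.
\item[$iii)$] $U$ is locally constant near $\Gamma\setminus\bigcup_i\operatorname{int}B_i$.
\item[$iv)$] $\psi_1$ is balanced, and $\tr(\Sigma D^2e^{\psi_1})<0$ on $\Gamma\cap3\B$.
\end{itemize}
\end{proposition}
\begin{proof}
\underline{Step 1: the valley.} To the $2m+1$ balls, in the above order, attach affine maps $(x,y)\mapsto(\sqrt\mu\,x,z+\epsilon y)$ with increasing heights $z\in(-1/2,1/2)$. For small $\epsilon$, they send $\B$ to disjoint ellipsoids in $\operatorname{int}\B$. Let $\Lambda_i$ be the map attached to $B_i$.

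We use the disc theorem \cite[Ch.~8, \S3]{Hir}: in a connected oriented manifold of dimension $d\ge2$, two families of equally many disjoint orientation-preserving embeddings of $\B$ differ by a compactly supported diffeomorphism. Applied in $\operatorname{int}\B$ to slightly enlarged balls, it gives a diffeomorphism $\varphi$ equal to $\Lambda_i\circ\pi_i^{-1}$ near $B_i$, and to the analogous map near $G_i$. The floor of $Q\circ\varphi$ visits the balls in order, going up their vertical diameters.

Along the diameter of each $G_i$, place $M$ homothetic copies of $\mathcal G$, of size of order $1/M$ and with disjoint supports in $\operatorname{int}G_i$. Let $\Phi_1$ be their product followed by $\varphi$.

\underline{Step 2: concave interpolation.} The part of $\Gamma$ in $\B\setminus\bigcup\operatorname{int}B_i$ consists of arcs $\Gamma_0,\dots,\Gamma_m$, where $\Gamma_i$ passes through $G_i$. Fix one of them, and normalize $d\mathsf s/dy=1$ at its initial point. Let $\mathsf p_M$ be the value of $d\mathsf s/dy$ at its final point, and $\mathsf L_M$ its length in the scale $\mathsf s$. By Lemma \ref{lem:gate}, $\mathsf p_M\to\infty$. Moreover $\mathsf L_M\asymp\mathsf p_M$ uniformly in $M$. Indeed, the part of the arc after $G_i$ gives the lower bound. For the upper bound, the arc has bounded length, and the derivative of $\mathsf s$ in arc length is everywhere at most $C\mathsf p_M$.

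Near the two endpoints, $i)$ and $ii)$ prescribe $\mathsf v=e^{\psi_1}$ up to multiplicative constants. We normalize these germs to take the values $1$ and $e$ respectively. They have negative second derivative in $\mathsf s$. Their logarithmic derivatives $\mathsf q_0,\mathsf q_1$ in $y$ lie in $(0,C/y_*]$ and do not depend on $M$. They can be joined by a smooth increasing function with $d^2\mathsf v/d\mathsf s^2<0$ as soon as the slope of the chord lies strictly between the two end slopes:
$$\frac{e\,\mathsf q_1}{\mathsf p_M}<\frac{e-1}{\mathsf L_M}<\mathsf q_0 .$$
For large $y_*$ the first inequality holds for all $M$. The second then holds for large $M$.

\underline{Step 3: gluing.} Near each arc, let $\psi_1$ be a balanced extension of $\log\mathsf v$ plus a constant. Choose these constants, the $c_i$ and $N_1$ successively along $\Gamma$ so that the definitions match. With $D=\psi_0|_{y=1}-\psi_0|_{y=-1}>0$, we get $D+N_1=m+1+mD$, so $N_1\ge m$. Put $U=i$ near $\Gamma_i$. All prescriptions agree on their overlaps, and a partition of unity extends $\psi_1$ and $U$ to $3\B$.
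\end{proof}

We now insert a copy of the whole picture in each $B_i$. For $K\ge1$, define $N_{K+1}=N_1+mN_K$ and
$$(\Phi_{K+1},\psi_{K+1})=\begin{cases}(\Phi_1,\ \psi_1+N_KU)&\text{outside }\bigcup_iB_i,\\ \big(\Lambda_i\circ\Phi_K\circ\pi_i^{-1},\ c_i+(i-1)N_K+\psi_K\circ\pi_i^{-1}\big)&\text{in }B_i.\end{cases}$$
By induction, outside a compact subset of $\operatorname{int}\B$ that does not depend on $K$,
\begin{equation}\label{collar}
\Phi_K=\mathrm{id},\qquad\psi_K=\psi_0+N_Ku,\qquad\text{where } m^K\le N_K\le Cm^K.
\end{equation}
The two definitions therefore agree near $\partial B_i$. Hence $\psi_K$ is smooth, and $W_K=Q\circ\Phi_K$ is a valley, which we call the \emph{maze of depth $K$}.

The \emph{level} of a point of $2\B$ is the largest $l\in\{1,\dots,K-1\}$ for which it belongs to a ball $\pi(\B)$ with $\pi=\pi_{i_1}\circ\dots\circ\pi_{i_l}$. If there is none, we put $l=0$ and $\pi=\mathrm{id}$. Within distance $c\lambda^l$ of that point, with $c$ independent of $K$,
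\begin{equation}\label{local}
W_K=\mu^l\,W_1\circ\pi^{-1},\qquad\psi_K=\mathrm{const}+(\psi_1+N_{K-l-1}U)\circ\pi^{-1},
\end{equation}
where $N_0=0$. In particular, on $3\B$,
\begin{equation}\label{norms}
\|D^qW_K\|\le C_q\max(1,\mu\lambda^{-q})^K .
\end{equation}
By \eqref{mu}, the mazes are bounded in $C^r$ although they contain more than $m^K$ gates.

\subsection{The objective function}\label{sec:f}
Let $(K_j)_{j\ge j_0}$ be integers with $1\le K_j\le j$ and $K_{j+1}-K_j\in\{0,1\}$, where $j_0$ is large. Maze number $j$ has depth $K_j$ and is intended for temperatures close to $\mu^j$. Its center is $o_j=(0,y_j)$, its radius is $\rho_j$ and its amplitude is $A_j$, where
$$y_j=-\frac1j,\qquad\rho_j=\frac1{20j^2},\qquad A_j=j^8\mu^{j-K_j},\qquad k_j=\frac{A_j}{\rho_j^2},\qquad H_j=\mu^jm^{K_j}.$$
We assume $A_j=\mathcal O(j^{-9})$, so that $k_j=\mathcal O(j^{-5})$. Since $m\mu\le1$, the sequence $(H_j)$ is non-increasing and $H_j\le j^{-8}A_j$. Consecutive terms of $(k_j)$, and of $(H_j)$, are comparable.

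Let $k$ and $H$ be smooth positive functions on $(-\infty,0)$, equal to $k_j$ and $H_j$ on $[y_j-3\rho_j,y_j+3\rho_j]$ and constant before the first of these intervals. In the gaps we interpolate monotonically, with $|k^{(q)}|\le C_qk_j\rho_j^{-q}$ and $|H^{(q)}|\le C_qH_j\rho_j^{-q}$. For large $j_0$ we have $k\le1$ and $H(y)\le y^4$. Extend $k$ to an even function with $k(0)=0$.

Let $\omega(t)=te^{-1/t}\mathbf 1_{t>0}$, which is smooth and convex. Let $\chi$ be smooth with $\chi'>0$, $\chi(t)=t$ on $[0,1]$ and $\chi(t)=3-1/t$ for $t\ge2$. Outside the balls $o_j+\rho_j\B$, define
$$W(x,y)=k(y)\chi(\|x\|^2)+\omega\big(\|x\|^2-\chi(y^2)\big)+\omega(y^2-4),\qquad Y(x,y)=y.$$
This formula reduces to $k_j\|x\|^2$ on $o_j+3\rho_j\B$. We may therefore set, for $z\in\B$,
$$W(o_j+\rho_jz)=A_jW_{K_j}(z),\qquad Y(o_j+\rho_jz)=y_j+\rho_j\langle e_d,\Phi_{K_j}(z)\rangle .$$
By \eqref{norms} and the bounds on $k$, the function $W$ is of class $C^q$ provided that
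\begin{equation}\label{smooth}
A_j\,j^{2q+4}\max(1,\mu\lambda^{-q})^{K_j}\longrightarrow0 .
\end{equation}
This always holds for $q=2$, and $D^2W$ is bounded on $\R^d$. We introduce
$$Z=W/H(y),\qquad\mathcal T=\{y<0,\ Z\le1\},\qquad\mathcal S=\mathcal T\cap\{Z\ge1/2\},\qquad\mathcal U=\{y<-1,\ Z<1/2\}.$$
The tube $\mathcal T$ has compact closure $\mathcal T\cup\{0\}$, and $\nabla W$ does not vanish on the shell $\mathcal S$.

Finally we tilt the floor by setting
$$f=W+\ell\circ Y.$$
Here $\ell$ is smooth, $\ell'(0)=0$, $\ell'<0$ elsewhere, and $\ell'$ is constant for $|y|\ge1$. Writing $-\ell'$ as a locally finite sum of bump functions on $\R\setminus\{0\}$ with small enough coefficients, we ensure that $\ell\circ Y\in C^\infty$ and
\begin{equation}\label{tilt}
\|\nabla(\ell\circ Y)\|\le\sqrt H\ \text{ on }\mathcal T,\qquad\le\tfrac1{10}\|\nabla W\|\ \text{ on }\mathcal S,\qquad\le e^{-j^2}\ \text{ on }o_j+3\rho_j\B .
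\end{equation}

\begin{proposition}\label{prop:f}
After adding a constant, $f$ satisfies $\Hf$. On $\mathcal T$ we have $f>f(0)$ and $\|\nabla f\|^2\le CH$. Moreover, there is a function $\kappa:\mathcal S\to(0,1]$ such that at every $\theta\in\mathcal S$,
\begin{equation}\label{shell}
\langle\nabla Z,\nabla f\rangle\ge c\kappa,\qquad\|\nabla f\|^2\le C\kappa H,\qquad\|\nabla Z\|^2+\sup_{\theta+c\sqrt H\,\B}\|D^2Z\|\le C\kappa/H .
\end{equation}
\end{proposition}
\begin{proof}
\underline{$\bullet$ Critical points.} In maze $j$, $f$ is the function $k_j\|x\|^2+\ell(y)$ composed with a diffeomorphism, so it has no critical point there. Outside the mazes, $\nabla_xf=0$ forces $x=0$. On the axis, $f$ is then given by $\omega(y^2-4)+\ell(y)$, which decreases strictly on $(-\infty,2]$. Its derivative vanishes only at $0$ and at one point $y>2$. Coercivity follows from $\omega(t)\ge t-1$, and $\Hf$ is proved. On $\mathcal T$ we have $Y<0$, hence $f>f(0)$. The gradient bound follows from \eqref{tilt} and $\|\nabla W\|^2\le CW$.

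\underline{$\bullet$ Proof of \eqref{shell}.} At a point of level $l$ in maze $j$, put $\kappa=k_j(\mu/\lambda^2)^l$. There $H\le2W\le C(\rho_j\lambda^l)^2$. So \eqref{local} gives $\|\nabla W\|^2\asymp\kappa H$, and $\|D^2W\|\le C\kappa$ within distance $c\sqrt H$. Since $H$ is locally constant, \eqref{tilt} concludes.

Outside the mazes and for $-1\le y<0$, put $\kappa=k(y)$ and let $j$ be the index of the nearest maze. Then $\|x\|\le Cj^{-4}\rho_j$ and $W=k(y)\|x\|^2$, so the same bounds on $W$ hold. Also
$$(H'/H)^2+|H''|/H\le C\rho_j^{-2}\le Cj^{-8}\kappa/H.$$
Thus $\|H\nabla Z-\nabla W\|\le Cj^{-4}\|\nabla W\|$, and \eqref{shell} follows if $j_0$ is large.

For $y\le-1$, the function $H$ is constant. We take $\kappa=1$ and use compactness and \eqref{tilt}.
\end{proof}

\section{Convergence towards the trap}\label{sec4}
To treat all the algorithms at once, we consider
\begin{equation}\label{rec}
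\theta_{n+1}=\theta_n-\gamma_{n+1}P_ng_{n+1},
\end{equation}
with $f$ as in Section \ref{sec:f} and $\Fn$-measurable matrices $P_n$. We assume $\mathbf H_\Sigma^\delta$, $\Hs$ and $T_n\to0$. Define $j_n$ by $\mu^{j_n+1}<T_n\le\mu^{j_n}$. We suppose that, from the starting time $n_0$ on,
\begin{equation}\label{precond}
\|P_n-I\|\le j^{-8}\mu^{K_j}\qquad\text{with }j=j_{n+1}.
\end{equation}
We fix $\delta>0$ so small that the strict inequality of Proposition \ref{prop:gen} $iv)$ persists for every matrix within $2\delta$ of $\Sigma$.

\subsection{Preliminary estimates}
We use two standard consequences of the sub-Gaussian assumption. First, for all small enough $\epsilon\ge0$,
\begin{equation}\label{mgf}
\PE\big[\exp(\langle u,\zeta_{n+1}\rangle+\epsilon\|\zeta_{n+1}\|^2)\,|\,\Fn\big]\le\exp(C\|u\|^2+C\epsilon).
\end{equation}
Second, for $\Fn$-measurable vectors $u_n$ and any $\epsilon>0$, the exponential supermartingale with parameter $3\epsilon^{-1}\log n_1$ gives
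\begin{equation}\label{ville}
\PP\Big(\exists n_2>n_1:\ \sum_{n=n_1}^{n_2-1}\Big[\langle u_n,\zeta_{n+1}\rangle-\frac{3c_\zeta}\epsilon\|u_n\|^2\log n\Big]\ge\epsilon\ \Big|\ \mathcal F_{n_1}\Big)\le n_1^{-3}.
\end{equation}

For a small $\alpha\in(0,1/4]$, the Lyapunov function of maze $j$ is
$$V_j=e^{\psi}\big(1+\eta_je^{\alpha W/\mu^j}\big),\qquad\psi(o_j+\rho_jz)=\psi_{K_j}(z),\qquad\eta_j=e^{-\alpha j^2/3},$$
on $o_j+3\rho_j\B$, and $V_j=0$ elsewhere. The first term decreases on average near the floor, thanks to the gates. The second takes over on the walls.

\begin{proposition}\label{prop:V}
If $\alpha$ is small and $j$ is large, then $\PE[V_j(\theta_{n+1})|\Fn]\le V_j(\theta_n)$ whenever $j_{n+1}=j$ and $\theta_n\in o_j+2\rho_j\B$.
\end{proposition}
\begin{proof}
Expectations are conditional on $\Fn$ and restricted to $\{\theta_{n+1}\in o_j+3\rho_j\B\}$. We write $\Delta$ for one-step increments and $\zeta=\zeta_{n+1}$. The symbol $o(\cdot)$ refers to $j\to\infty$, uniformly in the position.

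\underline{Step 1: rescaling.} Let $l$ be the level of $\theta_n$, and use the coordinate $z=\pi^{-1}((\theta-o_j)/\rho_j)$ of \eqref{local}. Put
$$t=j^{-8}\mu^{K_j-l},\qquad\hat\gamma=\gamma_{n+1}k_j(\mu/\lambda^2)^l,\qquad h=W(\theta_n)/\mu^j=W_1(z)/t .$$
Then $t\le j^{-8}$ and $\hat\gamma\le Cj^{-5}$. The recursion becomes
$$\Delta z=-\hat\gamma P_n(\nabla W_1(z)+\mathsf e)-\sqrt{2\hat\gamma t'}\,P_n\zeta,$$
where $t'\in(\mu t,t]$. By \eqref{tilt} and \eqref{precond}, $\|\mathsf e\|=o(t)$ and $\|P_n-I\|\le t$. Also $\|\nabla W_1(z)\|^2\asymp ht$.

We have $N_{K_j-l-1}\le C\mu^{l-K_j}=Cj^{-8}/t$. When this number is not zero, Proposition \ref{prop:gen} $iii)$ gives $\|\nabla U(z)\|\le C\sqrt{W_1(z)}$. Therefore, with $\Psi=\psi+\alpha W/\mu^j$ and derivatives taken in $z$,
\begin{equation}\label{der}
\|\nabla\psi(z)\|^2\le Cj^{-8}\,\frac{1+h}t,\qquad\|D^2\psi\|+\|D^2\Psi\|\le\frac Ct\quad\text{on }z+c\B .
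\end{equation}
Applying the second bound at each level, and using $\mu\le\lambda^2$, we see that both Hessians are at most $C(\lambda^2/\mu)^l/t$ on the whole of $o_j+3\rho_j\B$, still in the coordinate $z$.

\underline{Step 2: large jumps.} Let $\mathcal J=\{\sqrt{\hat\gamma t}\,\|\zeta\|>c'\}$, with $c'$ so small that $\|\Delta z\|\le c$ outside $\mathcal J$. On $\mathcal J$ we have $\|\Delta z\|\le C\sqrt{\hat\gamma t}\,\|\zeta\|$. The gradients of $\psi$ and $\Psi$ at $z$ are at most $C/t$, so on $\mathcal J$,
$$\max(\Delta\psi,\Delta\Psi)\le C\sqrt{\hat\gamma/t}\,\|\zeta\|+Ck_j\|\zeta\|^2\le Ck_j\|\zeta\|^2 .$$
Since $k_j\to0$, \eqref{mgf} shows that $\mathcal J$ contributes at most $Ce^{-c/(\hat\gamma t)}=o(\hat\gamma t)$ to $\PE e^{\Delta\psi}$ and $\PE e^{\Delta\Psi}$. The same holds for its probability and for its contribution to the first three moments of $\Delta z$.

\underline{Step 3: estimates at any height.} Outside $\mathcal J$, Taylor's formula and \eqref{der} give
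$$\Delta\Psi\le-c\alpha\hat\gamma h+o(\hat\gamma)(1+h)+\langle u,\zeta\rangle+C\hat\gamma\|\zeta\|^2,\qquad u=-\sqrt{2\hat\gamma t'}\,P_n^\top\nabla\Psi(z),$$
and $\|u\|^2\le C\alpha^2\hat\gamma h+o(\hat\gamma)(1+h)$. For a fixed small $\alpha$, \eqref{mgf} yields $\PE e^{\Delta\Psi}\le e^{\hat\gamma(C-ch)}+o(\hat\gamma t)$. Hence there is a constant $h_0$ such that
\begin{equation}\label{wall}
\PE e^{\Delta\Psi}-1\le C\hat\gamma\quad\text{always},\qquad\PE e^{\Delta\Psi}-1\le-\hat\gamma/2\quad\text{if }h\ge h_0 .
\end{equation}
The same computation for $\psi$ gives
\begin{equation}\label{crude}
\PE e^{\Delta\psi}-1\le e^{C\hat\gamma(1+h)}-1+o(\hat\gamma t)\le C\hat\gamma e^{\alpha h/2}.
\end{equation}

\underline{Step 4: estimate near the floor.} Suppose $h\le j^2$. Then $W_1(z)\le j^{-6}$. After reducing $c$, Proposition \ref{prop:gen} $iii)$ shows that $\psi-\psi_1$ is constant on $z+c\B$. Let $\hat\Sigma$ be the conditional covariance of $P_n\zeta$. A second order expansion of the fixed smooth function $e^{\psi_1}$ gives
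$$\PE e^{\Delta\psi}-1=\hat\gamma t'e^{-\psi_1}\tr(\hat\Sigma D^2e^{\psi_1})-\hat\gamma\langle\nabla\psi_1,P_n(\nabla W_1+\mathsf e)\rangle+\mathcal O\big(\hat\gamma^2j^2t+(\hat\gamma t)^{3/2}\big)+o(\hat\gamma t).$$
The first term is at most $-c\hat\gamma t$, by Proposition \ref{prop:gen} $iv)$ and the choice of $\delta$. Since $\psi_1$ is balanced, the scalar product is $\mathcal O((j^2t)^{3/2}+t(j^2t)^{1/2})+o(t)$, which is $o(t)$ because $t\le j^{-8}$. Finally $\hat\gamma j^2\to0$. Thus
\begin{equation}\label{floor}
\PE e^{\Delta\psi}-1\le-c\hat\gamma t .
\end{equation}

\underline{Step 5: conclusion.} We must show that $(\PE e^{\Delta\psi}-1)+\eta_je^{\alpha h}(\PE e^{\Delta\Psi}-1)\le0$. If $h\le j^2$, \eqref{wall} and \eqref{floor} bound this quantity by $\hat\gamma(C\eta_j-ct)$, which is negative because $t\ge j^{-8}\mu^j$. If $h>j^2$, \eqref{wall} and \eqref{crude} bound it by $\hat\gamma e^{\alpha h/2}(C-e^{\alpha j^2/6}/2)<0$.
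\end{proof}

\subsection{Confinement of the trajectory}
\begin{proposition}\label{prop:lock}
There is $\gamma_*\in(0,1]$, depending only on $f$, with the following property. Assume in addition that $\gamma_n\le\gamma_*$ for large $n$ and that
\begin{equation}\label{cool}
\log n=o\big(m^{K_{j_n}}\big).
\end{equation}
Then for all $n_0$ beyond a threshold that does not depend on $(P_n)$,
$$\PP\big(\theta_n\in\mathcal T\text{ for all }n\ge n_0,\text{ and }\theta_n\to0\ \big|\ \mathcal F_{n_0}\big)\ge1-1/n_0\qquad\text{on }\{\theta_{n_0}\in\mathcal U\}.$$
\end{proposition}
\begin{proof}
Outside an event of probability at most $\sum_{n\ge n_0}n^{-3}$, we have $\|\zeta_{n+1}\|^2\le C\log n$ for all $n\ge n_0$. We work on this event. Call a time $n$ \emph{good} if
$$\theta_n\in\mathcal T\qquad\text{and}\qquad y(\theta_n)\le y_{j_n}+\rho_{j_n}.$$
The time $n_0$ is good. At a good time, \eqref{cool} and the monotonicity of $H$ and $(j_n)$ give
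\begin{equation}\label{TH}
T_{n+1}\log n=o(H_{j_{n+1}})=o(H),\qquad\text{where }H=H(y(\theta_n)).
\end{equation}
Thus $\|\Delta\theta\|\le(C\gamma_*+o(1))\sqrt H$. Recall that $\sqrt{H(y)}\le y^2$ and that $\sqrt W$ is Lipschitz. For small $\gamma_*$, a step from a good time therefore stays in $\{y<0\}$, cannot bring $Z$ from below $1/2$ to above $3/4$, and has length at most $\rho_j/2$ if it crosses one of the planes $y=y_j\pm\rho_j$. Suppose that there is a first time $n_2$ which is not good.

\underline{Step 1: exit from the tube.} Assume $Z(\theta_{n_2})>1$. Then there is $n_1\in[n_0,n_2)$ such that $Z(\theta_{n_1})\le3/4$ and $\theta_n\in\mathcal S$ for $n_1\le n<n_2$. For those $n$ and small $\gamma_*$, Taylor's formula, \eqref{shell} and \eqref{TH} give
$$\Delta Z\le-c\gamma_{n+1}\kappa+\langle u_n,\zeta_{n+1}\rangle,\qquad\|u_n\|^2\log n=o(\gamma_{n+1}\kappa),$$
where $u_n=-\gamma_{n+1}\sigma_{n+1}P_n^\top\nabla Z(\theta_n)\mathbf 1_{\theta_n\in\mathcal S}$. The event in \eqref{ville} then occurs with $\epsilon=1/4$. This case has probability at most $\sum_{n_1\ge n_0}n_1^{-3}$.

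\underline{Step 2: crossing of a maze.} Otherwise $\theta_{n_2}\in\mathcal T$ and $y(\theta_{n_2})>y_j+\rho_j$, with $j=j_{n_2}$. Let $n_1<n_2$ be the last time at which $y(\theta_{n_1})\le y_j-\rho_j$. Since the times before $n_2$ are good and $(j_n)$ is non-decreasing, $j_n=j$ for $n_1<n\le n_2$. The points $\theta_{n_1},\dots,\theta_{n_2}$ lie in $\mathcal T\cap\{|y-y_j|\le3\rho_j/2\}$, which is contained in $o_j+2\rho_j\B$.

By \eqref{collar}, $\psi(\theta_{n_2})-\psi(\theta_{n_1})\ge m^{K_j}$. Also $W(\theta_{n_1})/\mu^j\le H_j/\mu^j=m^{K_j}$. Hence, by \eqref{cool},
$$V_j(\theta_{n_2})/V_j(\theta_{n_1})\ge\tfrac12\exp\big((1-\alpha)m^{K_j}\big)\ge n_1^3 .$$
Now fix a deterministic $n_1$, which determines $j=j_{n_1+1}$. Start $V_j(\theta_n)$ at time $n_1$, and stop it when $\theta_n\notin o_j+2\rho_j\B$ or $j_{n+1}\ne j$. By Proposition \ref{prop:V}, this is a non-negative supermartingale. The maximal inequality and a union bound show that this case also has probability at most $\sum_{n_1\ge n_0}n_1^{-3}$.

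\underline{Step 3: convergence.} With probability at least $1-3\sum_{n\ge n_0}n^{-3}\ge1-1/n_0$, the noise bound holds and all times are good. Fix $\epsilon>0$. On $\mathcal T\cap\{f\ge f(0)+\epsilon\}$ the gradient is bounded away from zero. Since $T_{n+1}\log n\to0$, the descent inequality gives there, for large $n$,
$$\Delta f\le-2c_\epsilon\gamma_{n+1}+\langle u_n,\zeta_{n+1}\rangle,\qquad\|u_n\|^2\log n=o(\gamma_{n+1}),$$
where now $u_n=-\gamma_{n+1}\sigma_{n+1}P_n^\top\nabla f(\theta_n)$. It also gives $\Delta f\le o(1)$ on all of $\mathcal T$. By \eqref{ville} and the Borel--Cantelli lemma, every late enough sojourn $[n_1,n_2)$ in $\{f\ge f(0)+\epsilon\}$ satisfies
$$f(\theta_{n_2})\le f(\theta_{n_1})+\epsilon-c_\epsilon\sum_{n=n_1}^{n_2-1}\gamma_{n+1}.$$
As $\sum\gamma_n=\infty$, these sojourns are finite, and $\limsup f(\theta_n)\le f(0)+2\epsilon$. The origin is the only minimizer of $f$ on the compact set $\mathcal T\cup\{0\}$, so $\theta_n\to0$.
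\end{proof}

\subsection{End of the proofs}
\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\nu=\log m/\log(1/\mu)$. By \eqref{mu} and $m\ge c_d\lambda^{-d}$, a small $\lambda$ gives $\nu=1$ if $r<d$, and $\nu>1/a$ if $r\ge d$. Take
$$K_j=j-\Big\lceil\frac{(2r+13)\log j}{\log(1/\mu)}\Big\rceil .$$
Then $A_j\le j^{-2r-5}$, so \eqref{smooth} holds for $q=r$ and $f\in C^r$. Moreover,
$$m^{K_{j_n}}\asymp\big(T_n\log^{2r+13}(1/T_n)\big)^{-\nu},$$
so $T_n=\mathcal O(1/\Theta_n)$ implies \eqref{cool}. SGD for $\gamma_*f$ is SGD for $f$ with steps $\gamma_*\gamma_n\le\gamma_*$ and temperatures $T_n/\gamma_*$. Proposition \ref{prop:lock} with $P_n=I$ thus proves the claim for the function $\gamma_*f$. If the noise has full support, then $\PP(\theta_{n_0}\in\mathcal U)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Split the integers into consecutive blocks on which $\sum\gamma_n\in[1,2]$. Let $X_i$ be the first coordinate of $\sum\gamma_n\sigma_n\zeta_n/\sum\gamma_n$, with both sums taken over block $i$. The $X_i$ are independent centered Gaussian variables. If $\theta_n\to\theta_\infty$, then $X_i\to-\partial_1f(\theta_\infty)$.

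For infinitely many $N$, we have $T_n\ge c/\log N$ for all $n\le N$, and hence $\gamma_n\ge c/\log N$. The interval $[N/2,N]$ then contains at least $cN/\log N$ blocks, each with $\operatorname{Var}X_i\ge c/\log N$. For a fixed small $\epsilon>0$, each of the events $\{X_i>\epsilon\}$ and $\{X_i<-\epsilon\}$ has probability at least $N^{-1/2}$. Both types of event therefore occur in $[N/2,N]$ with probability tending to one. So both occur infinitely often almost surely, and $(X_i)$ does not converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $r=2$ and $K_j=\lfloor\sqrt j\rfloor$. Then \eqref{smooth} holds for every $q$, so $f\in C^\infty$. For a temperature comparable to a negative power of $n$, we have $j_n\asymp\log n$. Thus \eqref{cool} holds, and the right-hand side of \eqref{precond} is $n^{-o(1)}$. This settles the case of SGD.

For the adaptive methods, we apply Proposition \ref{prop:lock} with $P_n$ replaced by $I$ from the first time $n\ge n_0$ at which a bound $\|P_n-I\|\le Cn^{-\epsilon}$ fails. It remains to find, for large $n_0$, an event of positive probability in $\mathcal F_{n_0}$ on which $\theta_{n_0}\in\mathcal U$, and given which this failure occurs before the exit from $\mathcal T$ with probability $o(1)$. By full support, every open set of values of $(g_1,\dots,g_{n_0})$ has positive probability.

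\underline{$\bullet$ Proof of $i)$.} The recursion \eqref{gg} is \eqref{rec} with steps $\gamma_n/\sqrt\varepsilon$ and $P_n=\diag(1+w_n/\varepsilon)^{-1/2}$. Fix $0<\epsilon<\min(\varpi,\gamma_1q_\infty)$. Choose $g_1$ so that $\theta_1\in\mathcal U$, and then $g_2=g_3=\dots=0$. This shows that $\{\theta_{n_0}\in\mathcal U,\ \|w_{n_0}\|<n_0^{-\epsilon}\}$ has positive probability for large $n_0$. As long as $\theta_n\in\mathcal T$ and $\|\zeta_{n+1}\|^2\le C\log n$, the bound $\|w_n\|\le n^{-\epsilon}$ propagates, because
$$(1-\gamma_{n+1}q_n)n^{-\epsilon}+C\gamma_{n+1}n^{-\varpi}\log n\le(n+1)^{-\epsilon}.$$

\underline{$\bullet$ Proof of $ii)$.} Let $\mathsf d$ be the vector of diagonal entries of $\Sigma$ in the original coordinates. Put $P=\diag(\mathsf d)^{-1/2}$ and $S_n=\sum_{i\le n}\sigma_i^2\asymp n^{1-2s}$. The matrix $P^{1/2}\Sigma P^{1/2}$ is anisotropic, since otherwise $\Sigma$ would be diagonal with equal entries. We build the trap for this covariance, in the variable $P^{-1/2}\theta$. In that variable, \eqref{ada} is \eqref{rec} with $\gamma_{n+1}=\alpha_0S_n^{-1/2}$, and $\|P_n-I\|\le CS_n^{-1/4}$ as long as $R_n:=v_n-S_n\mathsf d$ satisfies $\|R_n\|\le S_n^{3/4}$.

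Choose $g_i=(-1)^i\sigma_i\sqrt{\mathsf d}$, except at one late time at which $g_i$ sends the iterate to a given point of $\mathcal U$. The later increments are small, alternating and decreasing in each coordinate. So the iterates stay in $\mathcal U$, and $R_n=\mathcal O(1)$. Hence $\{\theta_{n_0}\in\mathcal U,\ \|R_{n_0}\|<S_{n_0}^{3/4}/2\}$ has positive probability for large $n_0$.

On this event, stop the process when it leaves $\mathcal T$ or when $\|R_n\|>S_n^{3/4}$. For the stopped process,
$$R_n-R_{n_0}=\sum_{i=n_0}^{n-1}\nabla f(\theta_i)^{\odot2}+\mathcal M_n,$$
where $\mathcal M$ is a martingale with $\PE\|\mathcal M_n\|^2\le CS_n$. The descent inequality gives
$$\PE\sum_{i=n_0}^{n-1}\gamma_{i+1}\|\nabla f(\theta_i)\|^2\le C+C\sum_{i=n_0+1}^n\gamma_i^2\sigma_i^2\le C\log n,$$
where the sums over the trajectory are also stopped. With Doob's inequality, we obtain $\PE\max_{n_0\le i\le n}\|R_i-R_{n_0}\|\le C\sqrt{S_n}\log n$. Markov's inequality on dyadic blocks then shows that $\|R_n-R_{n_0}\|\le S_n^{3/4}/2$ for all $n\ge n_0$, with conditional probability $1-o(1)$. This ends the proof.
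\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem, S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002.
\bibitem{BD} O. Brandi\`ere, M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem{But} M. B\"uttiker. Transport as a consequence of state-dependent diffusion. \emph{Z. Phys. B} 68, 1987.
\bibitem{CS} P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. \emph{ICLR}, 2018.
\bibitem{FWBH} Z. Furman, S. W\"aldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
\bibitem{GG} S. Gadat, I. Gavra. Asymptotic study of stochastic adaptive algorithm in non-convex landscape. arXiv:2012.05640.
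\bibitem{GV} F. W. Gehring, J. V\"ais\"al\"a. Hausdorff dimension and quasiconformal mappings. \emph{J. London Math. Soc.} 6, 1973.
\bibitem{Haj} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 1988.
\bibitem{Hir} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{HKS} R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
\bibitem{Kar} K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.
\bibitem{Kat} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{Li} J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
\bibitem{LH} S. Li, J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.
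\bibitem{LWA} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{MHKC} P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.
\bibitem{Pem90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem{Pem91} R. Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.} 113, 1991.
\bibitem{QMMZ} J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001.
\bibitem{RT} O. Raimond, P. Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.
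\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
\bibitem{Zwa} R. Zwanzig. Diffusion past an entropy barrier. \emph{J. Phys. Chem.} 96, 1992.
\end{thebibliography}
\end{document}
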